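# What Inadmissible Adjustment Can Hide under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria determine when covariate adjustment removes confounding and selection biases exactly, but they do not distinguish among the covariate sets that fail. We ask when adjusting for such a set can *hide* an outcome, that is, give probability zero to an event that has positive probability under treatment. Suppose that in every covariate stratum at least a fraction $\eta$ of the population is both treated and sampled. Let $p$ be the causal probability of an event and $q$ its adjusted value. For a single treatment, any diagram, any covariate set and $\eta\le 1/10$, we prove that the best exponent in $q\ge p^{\theta}$ is $1$, $1/\eta$ or $\infty$. Four d-separation tests tell the last case from the first two, and they form a complete criterion for whether an outcome can be hidden. We also show that no set is nearly admissible: every inadmissible set can distort the odds of an outcome by the full factor $1/\eta$, however long the offending path. Finally, we extend the trichotomy to several treatments with pre-treatment covariates.

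## Introduction

Empirical studies often estimate the effect of a treatment $X$ on an outcome $Y$ from units that chose their own treatment and entered the sample ($S{=}1$) for reasons of their own. A common remedy is to stratify the sample on covariates $\mathbf Z$ and weight the strata by their population frequencies. Correa and Bareinboim (2017) characterized the diagrams in which this procedure is exact. Their counterexamples show that it errs in every other diagram, but the errors they exhibit shrink geometrically along the offending path. An analyst whose covariates fail the criterion is therefore left with a question: does the diagram still guarantee anything? For instance, must a frequent side effect at least show up in the adjusted estimate?

Consider the two diagrams

$$G_1:\quad Y\leftarrow U\to Z\leftarrow W\to S,\qquad Z\to X\to Y,$$

$$G_2:\quad G_1\ \text{ together with }\ X\leftarrow W'\to S .$$

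In both, $\{Z\}$ controls for confounding, and in both it fails the criterion because of the same single path from $Y$ to $S$. In $G_2$, let $U,W,W'$ be fair bits. Put $Z=U\oplus W$, $X=1\oplus Z\oplus W'$ and $Y=UX$, and sample a unit when $W=W'$. A quarter of each stratum is treated and sampled. Treatment causes $Y=1$ in half of the population, yet no sampled unit has $Y=1$. We will see that this cannot happen in $G_1$. Moreover, each bias in $G_2$ could be removed if it were the only one present. It takes both to hide the outcome.

Complete criteria for exact adjustment are known without selection (Shpitser, VanderWeele, and Robins 2010), for equivalence classes (Perković et al. 2018), with partial external data (Correa, Tian, and Bareinboim 2018) and with missing data (Saadati and Tian 2019). They do not measure failure. The size of collider bias has been studied in particular small diagrams with linear or binary variables (Greenland 2003; Ding and Miratrix 2015; Nguyen, Dafoe, and Ogburn 2019), which is the work closest to ours. Manski (1990) gives bounds that ignore the diagram, and Smith and VanderWeele (2019) give bounds in terms of the strength of unobserved associations. We use arbitrary diagrams and only one numerical assumption, a one-arm form of strict overlap (see D'Amour et al. 2021). To our knowledge, inadmissible sets have not been classified in this setting. We solve three problems:

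1. **Least cost of inadmissibility:** How small can the worst-case error of an inadmissible set be?
2. **Hidden outcomes:** For which diagrams and sets can adjustment declare a possible outcome impossible?
3. **Remaining guarantees:** When it cannot, how far apart can the adjusted and causal probabilities be?

## Preliminaries

Let $G$ be a directed acyclic graph with a childless binary node $S$. Unmeasured common causes are drawn as nodes. Fix two further nodes $X,Y$ and a set $\mathbf Z$ disjoint from $\{X,Y,S\}$. Each node counts as its own ancestor and descendant. A *model* makes each node a function of its parents and of independent noise (Pearl 2000). Domains are finite but not fixed in advance, and mechanisms may be deterministic.

Fix a treatment value $x$ and let $R$ be the event $\{X{=}x,S{=}1\}$. For $0<\eta<1$, a model has *overlap* $\eta$ if
$$P(R\mid \mathbf z)\ge\eta\quad\text{whenever }P(\mathbf z)>0 .$$
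This can be checked from the biased distribution, the external distribution $P(\mathbf z)$ and the sampling fraction. We write $N=1/\eta$. For a set $E$ of values of $Y$, put $\mu(\mathbf z)=P(Y\in E\mid \mathbf z,R)$ and
$$p=P(Y\in E\mid do(x)),\qquad q=\sum_{\mathbf z}\mu(\mathbf z)P(\mathbf z). \tag{1}$$
Both numbers lie between $P(R,Y\in E)$ and $P(R,Y\in E)+1-P(R)$, so $|p-q|\le1-\eta$ always (Manski 1990).

We use two standard facts.

*Splitting the treatment* (Richardson and Robins 2013). Let $H$ be $G$ without the edges leaving $X$. Substitute $x$ for $X$ in the equations of its children, keep the equation of $X$, and call the resulting variables $V_x$. They satisfy every independence given by d-separation in $H$, and $p=P(Y_x\in E)$. Moreover, $V_x=V$ on $\{X{=}x\}$, and $V_x=V$ always if $V$ is not a proper descendant of $X$.

*Open walks* (Shachter 1998). A walk may repeat nodes. It is *open* given $\mathbf C$ if its collider occurrences lie in $\mathbf C$ and its other occurrences do not. Two nodes outside $\mathbf C$ are d-connected given $\mathbf C$ if and only if an open walk joins them. Every node of a walk is an ancestor of an endpoint or of a collider.

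## Adjustment with Inadmissible Sets

We first recall the type 2 criterion of Correa and Bareinboim (2017) for one treatment and one outcome.

**Definition 1 (Admissibility).** $\mathbf Z$ is *admissible* if:

(a) no member of $\mathbf Z$ descends from a node other than $X$ on a directed path from $X$ to $Y$;

(b) $\mathbf Z$ blocks every path between $X$ and $Y$ that is not directed from $X$ to $Y$;

(c) $(Y\perp\!\!\!\perp S\mid X,\mathbf Z)_G$.

Their Theorem 2 gives $q=p$ for admissible sets. We compare the other sets through the following quantity.

**Definition 2 (Distortion Exponent).** The exponent $\theta=\theta(G,\mathbf Z,\eta)$ is the least $t\ge1$ such that $q\ge p^t$ for every model with overlap $\eta$ and every $E$. It is $\infty$ if there is no such $t$.

For $J\subseteq\{X,S\}$, let $\mathbf Z_J$ consist of the members of $\mathbf Z$ that are ancestors of $J\cup\{Y\}$ in $H$. Let $\mathbf Z_J^+$ consist of those members of $\mathbf Z_J$ that are not descendants of $X$ in $G$.

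**Definition 3 (Detection Criterion).** $\mathbf Z$ satisfies the *detection criterion* if, in $H$:

(i) $Y\perp\!\!\!\perp X\mid \mathbf Z_X^+$;

(ii) $Y\perp\!\!\!\perp S\mid \mathbf Z_S$;

(iii) $X\perp\!\!\!\perp \{Y,S\}\mid \mathbf Z_{XS}^+$ or $Y\perp\!\!\!\perp S\mid X,\mathbf Z_{XS}$.

Condition (i) says that some covariates control for confounding. Condition (ii) says that some covariates, possibly different ones, would control for selection in an experiment. Condition (iii) prevents the two biases from cooperating. All three can be tested in linear time. The diagram $G_1$ satisfies them, while $G_2$ fails only (iii).

**Theorem 1 (Trichotomy).**

1. *If $\mathbf Z$ is admissible, then $\theta=1$.*
2. *If $\mathbf Z$ is inadmissible and satisfies the detection criterion, then $\theta=1/\eta$ for every $\eta\in(0,1)$.*
3. *If $\mathbf Z$ fails the detection criterion, then $\theta=\infty$ for every $\eta\le1/10$.*

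*In particular, for $\eta\le1/10$, some model with overlap $\eta$ has $q=0<p$ if and only if the detection criterion fails.*

The first statement is the known one. The others follow from Theorems 2, 4 and 5 below.

The same criterion governs hidden outcomes when no external data are available. The type 1 formula of Correa and Bareinboim replaces $P(\mathbf z)$ in (1) by $P(\mathbf z\mid S{=}1)$. Under overlap these two distributions have the same support, so the two formulas vanish together.

## The Least Cost of Inadmissibility

Let $\varphi(t)=t/(t+N(1-t))$. This is the probability whose odds are $\eta$ times those of $t$.

**Theorem 2 (No Set Is Nearly Admissible).** *Let $\mathbf Z$ be inadmissible. Every pair $(p,q)$ with $0<p<1$ and*
$$\varphi(p)\le q\le 1-\varphi(1-p) \tag{2}$$
*occurs in a model with overlap $\eta$ and binary $X,Y$. Conversely, if $\mathbf Z$ contains an admissible subset, then every model with overlap $\eta$ satisfies (2).*

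*Proof.* The models are built in the Appendix. For the converse, let $\mathbf Z_0\subseteq\mathbf Z$ be admissible. For a stratum $\mathbf z_0$, put
$$e=P(R\mid\mathbf z_0),\qquad p_0=P(Y\in E\mid \mathbf z_0,R),\qquad q_0=\mathbb E[\mu(\mathbf Z)\mid\mathbf z_0].$$
Since $P(\mathbf z,R)\le P(\mathbf z)\le NP(\mathbf z,R)$, we have $q_0\ge ep_0$ and $1-q_0\le Ne(1-p_0)$. Hence $q_0\ge\varphi(p_0)$. The averages of $p_0$ and $q_0$ over $P(\mathbf z_0)$ are $p$ and $q$, and $\varphi$ is convex, so $q\ge\varphi(p)$. The complement of $E$ gives the other inequality. □

As $\log\varphi(p)/\log p\to N$ when $p\to1$, every inadmissible set has $\theta\ge1/\eta$. Maximizing $p-\varphi(p)$ shows that its worst-case absolute error is at least
$$\frac{1-\sqrt\eta}{1+\sqrt\eta}, \tag{3}$$
with equality whenever it contains an admissible subset. Neither the length of the offending path nor its number of colliders enters this bound.

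## Bounding the Error under the Detection Criterion

The criterion allows us to remove the two biases one after the other.

**Lemma 3 (Reweighting).** *If the detection criterion holds, there are $\mathbf A,\mathbf B\subseteq\mathbf Z$ such that, in every model with overlap $\eta$, the distribution*
$$P^\circ(\cdot)=\sum_{\mathbf a}P(\mathbf a)P(\cdot\mid x,\mathbf a)$$
*satisfies $P^\circ(Y\in E)=p$ and makes $Y$ independent of $S$ given $\mathbf B$.*

*Proof.* Suppose the first alternative of (iii) holds. Take $\mathbf A=\mathbf Z_{XS}^+$ and $\mathbf B=\mathbf Z_S$. A node $D\in\mathbf B\setminus\mathbf A$ descends from $X$ in $G$ and has a directed path to $Y$ or $S$ in $H$. That path consists of descendants of $X$, so it avoids $\mathbf A$. A walk from $X$ to $D$ open given $\mathbf A$ would thus extend to an open walk to $Y$ or $S$, which (iii) excludes. Hence $\mathbf A$ separates $X$ from $\{Y,S\}\cup(\mathbf B\setminus\mathbf A)$ in $H$. It follows that the law of $(Y,S,\mathbf B)$ under $P^\circ$ is the law of $(Y_x,S_x,\mathbf B_x)$. Together with (ii), this gives both claims.

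Suppose the second alternative holds. Take $\mathbf A=\mathbf Z_X^+$ and $\mathbf B=\mathbf Z_{XS}$. Condition (i) gives $P^\circ(Y\in E)=p$. Since $\mathbf A\subseteq\mathbf B$, we have $P^\circ(\cdot\mid\mathbf b)=P(\cdot\mid x,\mathbf b)$, and under this distribution $Y$ and $S$ are independent by (iii). □

For nonnegative arguments, define
$$f(\alpha,\beta)=\frac{\beta(\beta+\alpha)}{\beta+\eta\alpha},\qquad g(\beta,\gamma)=\frac{\beta(\beta+\gamma)}{\beta+N\gamma},$$
with $f=g=0$ when $\beta=0$.

**Theorem 4 (Sharp Envelope).** *Suppose the detection criterion holds. For every model with overlap $\eta$ and every $E$, there are $\alpha,\beta,\gamma\ge0$ with sum $1$ such that*
$$p\le f(\alpha,\beta),\qquad q\ge g(\beta,\gamma). \tag{4}$$
*Consequently $q\ge\eta^2p$, and*
$$1-(1-q)^\eta\le p\le q^\eta. \tag{5}$$
*There is one diagram satisfying the criterion in which, for all positive $\alpha,\beta,\gamma$ with sum $1$, some model attains both bounds in (4).*

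*Proof.* Take $\mathbf A,\mathbf B,P^\circ$ from Lemma 3. Note that $P^\circ(\cdot\mid\mathbf z)=P(\cdot\mid x,\mathbf z)$. Let $r(\mathbf z)=P(S{=}1\mid x,\mathbf z)$, so that $r\ge\eta$, and define three nonnegative functions of $\mathbf z$:
$$\alpha=\frac{(1-\mu)(1-r)}{1-\eta},\qquad \beta=\mu,\qquad \gamma=\frac{(1-\mu)(r-\eta)}{1-\eta}.$$
They satisfy $\alpha+\beta+\gamma=1$ and $\eta\alpha+\gamma=(1-\mu)r$. A subscript $\mathbf a$ or $\mathbf b$ will denote a conditional mean under $P^\circ$. We prove (4) for the overall means under $P^\circ$.

*The bound on $p$.* Fix $\mathbf b$. Then $P^\circ(Y\in E,S{=}1\mid\mathbf b)\le\beta_{\mathbf b}$ and $P^\circ(Y\notin E,S{=}1\mid\mathbf b)=\eta\alpha_{\mathbf b}+\gamma_{\mathbf b}$. By Lemma 3,
$$P^\circ(Y\in E\mid\mathbf b)=P^\circ(Y\in E\mid\mathbf b,S{=}1)\le\beta_{\mathbf b}\,\frac{\beta_{\mathbf b}+\alpha_{\mathbf b}+\gamma_{\mathbf b}}{\beta_{\mathbf b}+\eta\alpha_{\mathbf b}+\gamma_{\mathbf b}}\le f(\alpha_{\mathbf b},\beta_{\mathbf b}).$$
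The function $f=N\beta-(N-1)\beta^2/(\beta+\eta\alpha)$ is concave, so averaging over $\mathbf b$ gives the first half of (4).

*The bound on $q$.* Fix $\mathbf a$. Put $e=P(x\mid\mathbf a)$ and $q'=\sum_{\mathbf z}\mu(\mathbf z)P(\mathbf z\mid\mathbf a)$. Then $q'\ge\sum_{\mathbf z}\mu(\mathbf z)P(\mathbf z,x\mid\mathbf a)=e\beta_{\mathbf a}$. By overlap,
$$1-q'\le N\sum_{\mathbf z}(1-\mu(\mathbf z))P(\mathbf z,R\mid\mathbf a)=e(\alpha_{\mathbf a}+N\gamma_{\mathbf a}).$$
Therefore
$$q'\ge\beta_{\mathbf a}\,\frac{\beta_{\mathbf a}+\gamma_{\mathbf a}+\alpha_{\mathbf a}}{\beta_{\mathbf a}+N\gamma_{\mathbf a}+\alpha_{\mathbf a}}\ge g(\beta_{\mathbf a},\gamma_{\mathbf a}).$$
The function $g=\eta\beta+(1-\eta)\beta^2/(\beta+N\gamma)$ is convex, and $P^\circ(\mathbf a)=P(\mathbf a)$. Averaging over $\mathbf a$ completes (4).

*Consequences.* Since $f\le N\beta$ and $g\ge\eta\beta$, we get $q\ge\eta^2p$. For (5) it suffices to show $g\ge f^N$ and to apply this to $E$ and to its complement. We may assume $\beta>0$. Put $u=\eta\alpha/\beta$, $v=\gamma/\beta$ and $\tau=1/\beta=1+Nu+v$. Then $\Delta=\log g-N\log f$ equals
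$$\Delta(u,v)=\log\frac{1+v}{1+Nv}+N\log\frac{1+u}{1+Nu}+(N-1)\log \tau ,$$
and
$$\partial_u\Delta=\frac{N(N-1)(u+Nu^2-v)}{\tau(1+u)(1+Nu)},\qquad \partial_v\Delta=\frac{N(N-1)(v+v^2-u)}{\tau(1+v)(1+Nv)}.$$
Thus $\partial_u\Delta\ge0$ where $u\ge v$, and $\partial_v\Delta\ge0$ where $v\ge u$. Any point of the quadrant is reached from the origin by following the diagonal and then increasing one coordinate. Along this route $\Delta$ does not decrease, so $\Delta\ge\Delta(0,0)=0$.

The diagram attaining (4) is given in the Appendix. □

The largest absolute error among all diagrams and sets satisfying the criterion is therefore exactly
$$\max\,(f-g)=(1-\eta)\sup_{\substack{\alpha,\beta,\gamma>0\\ \alpha+\beta+\gamma=1}}\left(\frac{\alpha\beta}{\beta+\eta\alpha}+\frac{\beta\gamma}{\gamma+\eta\beta}\right).$$
As $\eta\to1$ this is asymptotic to $(6-4\sqrt2)(1-\eta)\approx0.343\,(1-\eta)$, whereas (3) is asymptotic to $(1-\eta)/4$.

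Theorem 4 can apply even when no method recovers the effect. Take $Y\leftarrow U\to Z\to S$, with $U$ unmeasured and with edges from $X$ to $Y$, $Z$ and $S$. The criterion holds for $\{Z\}$. Let $U$ list the responses of $Z$ to $X$. We can then arrange that $Y=Z$ and that $P(x,z)$ is any positive distribution, while selection makes $(X,Z)$ uniform in the sample. The available distributions reveal $P(z)$ but not the effect, which is $P(z\mid x)$.

## Hiding an Outcome

**Theorem 5 (Necessity of the Detection Criterion).** *If the detection criterion fails, there are a model with overlap $1/10$ and an event with $q=0$ and $p\ge1/16$.*

The proof is in the Appendix. It uses parities, as the hedge construction of Shpitser and Pearl (2006) does. The additional difficulty is to preserve overlap when covariates descend from the treatment.

Some restriction on $\eta$ is unavoidable. In $G_2$ we have $Y_x\perp\!\!\!\perp S$ and $Y_x\perp\!\!\!\perp X\mid Z$. Given $Y_x\in E$, each of the events $S{=}1$ and $X{=}x$ therefore has probability at least $\eta$. Hence $q\ge P(R,Y\in E)\ge(2\eta-1)p$, and nothing can be hidden in $G_2$ when $\eta>1/2$.

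Without selection, these results give an exact comparison of M-bias with uncontrolled confounding, in every diagram and for every $\eta$.

**Corollary 6 (Over- and Under-Adjustment).** *Suppose $S$ is isolated and $\mathbf Z$ contains no descendant of $X$. The supremum of $|p-q|$ over models with overlap $\eta$ is*

- $0$ *if $\mathbf Z$ is a backdoor set;*
- $(1-\sqrt\eta)/(1+\sqrt\eta)$ *if $\mathbf Z$ is not a backdoor set but contains one;*
- $1-\eta$ *if $\mathbf Z$ contains no backdoor set.*

The first two cases follow from the backdoor criterion and Theorem 2. The third is proved in the Appendix. The ratio of the two nonzero values is $(1+\sqrt\eta)^{-2}$. In the worst case, then, M-bias is smaller than confounding, but by a factor of less than four.

## Several Treatments

Now let $\mathbf X$ be a set of treatments, none of which has a descendant in $\mathbf Z$. Define $R$, $p$, $q$ and $\theta$ with $\mathbf x$ in place of $x$, and obtain $H$ by removing all edges leaving $\mathbf X$. Call the members of $J_0=\mathbf X\cup\{S\}$ *gates*.

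For $J\subseteq J_0$, define $\mathbf Z_J$ as before, and *link* two members of $J\cup\{Y\}$ if they are d-connected in $H$ given $\mathbf Z_J$. Given $J_i$, let $J_{i+1}$ consist of its gates that are joined to $Y$ by a chain of such links. This decreasing sequence reaches a fixed point $J_\infty$ in polynomial time. The recursion resembles that of Tian and Pearl (2002).

**Theorem 7 (Trichotomy for Several Treatments).** *If $(Y\perp\!\!\!\perp J_0\mid\mathbf Z)_H$, then $\theta=1$. Otherwise:*

1. *If $J_\infty=\emptyset$, then $\theta=1/\eta$ for every $\eta\in(0,1)$.*
2. *If $J_\infty\ne\emptyset$, some model with overlap $2^{-|J_\infty|}$ has $q=0$ and $p=1/2$.*

*Over all diagrams with $J_\infty=\emptyset$, the bound $q\ge p^{1/\eta}$ cannot be improved at any $p\in(0,1)$.*

The proof is in the Appendix. The exponent does not grow with the number of treatments.

## Conclusions

For small overlap, inadmissible covariate sets fall into two classes. Those that satisfy the detection criterion obey the power bound (5), and its exponent is optimal in each of their diagrams. Those that fail it can erase an outcome altogether. In both classes the worst-case error is at least (3).

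These are worst-case statements about one treatment arm, with unrestricted finite domains. They do not describe typical errors, and the guarantees are weak when $\eta$ is small, as Theorem 2 shows they must be. We have not optimized the constant $1/10$, nor treated several treatments together with post-treatment covariates.

## Appendix

Most of our models are built by *wiring* walks. Cut a walk at its $k$ collider occurrences. Each of the $k+1$ pieces has a unique *source*, an occurrence from which its edges point away toward its ends. The source draws a random *key* from its own noise, and the key is copied along the piece. Each collider occurrence reads the two adjacent keys from its parents and stores only a function of them, its *message*. A node has a separate coordinate for each role it plays, and nodes without a role are constant. All information moves along edges of $G$, so this defines a model.

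### Proof of Theorem 2 (Construction)

After complementing $E$ if necessary, we may assume $\varphi(p)\le q\le p$. Equivalently,
$$\rho=\frac{q(1-p)}{p(1-q)}\in[\eta,1].$$
Take $x=1$ and $E=\{1\}$. Let $B$ and $K$ be independent bits with means $p$ and $q/p$, and put $F=BK$. Then $P(F{=}1)=q$, $P(K{=}1\mid F{=}1)=1$ and $P(K{=}1\mid F{=}0)=\rho$. It suffices to arrange that
$$Y_x=B,\qquad R=\{K{=}1\},\qquad F\text{ is a function of }\mathbf Z,\qquad \mathbf Z\perp\!\!\!\perp(B,K)\mid F. \tag{6}$$
Indeed, overlap then holds. Also $Y=F$ on $R$, so $\mu(\mathbf Z)=F$, whose mean is $q$.

**Case 1: (a) fails.** Some child $D$ of $X$ is an ancestor both of $Y$ and of a member of $\mathbf Z$. Put $X=K$, $S=1$ and $D=BX$, with $B$ drawn at $D$. Let every descendant of $D$ other than $D$ and $S$ copy the value of $D$ from a parent. Then (6) holds.

**Case 2: (a) holds.** We claim that $G$ contains a walk from $Y$ to some $T\in\{X,S\}$ that is open given $\mathbf Z$, has none of $X,Y,S$ in its interior, and is not a directed path from $X$ to $Y$. Note that $S$, being childless and unconditioned, is never interior to an open walk.

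If (c) fails, take a walk from $Y$ to $S$ that is open given $\mathbf Z\cup\{X\}$. Keep the part from the last $Y$ to the next occurrence of $X$ or $S$. If it ends at $X$, that occurrence was a collider, so the last edge points into $X$. This proves the claim.

If (b) fails, take an open non-causal path from $X$ to $Y$. At each collider outside $\mathbf Z$, insert a detour down a shortest directed path to $\mathbf Z$ and back. This gives an open walk. Keep the part between the first $Y$ and the last $X$ before it.

Suppose this part is directed from $X$ to $Y$. By (a), $Y$ has no descendant in $\mathbf Z$, so $Y$ lies on no detour. The initial $X$ is not on a detour either. On the way down, the part would contain the collider at the bottom, and on the way up it would begin with an edge into $X$. So the part is the whole walk. It then has no detours and is the original non-causal path, a contradiction. The claim follows.

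Wire this walk, and set the member of $\{X,S\}$ other than $T$ to $1$. Let the key at the $Y$ end be $B$, and put $Y=B$. There are three possibilities for the number $k$ of colliders.

*If $k=0$*, the source is not $T$. Let $T=1$ with probability $\rho$ when $B=1$, and with probability $1$ when $B=0$. Here $\mathbf Z$ is constant, $P(R)\ge\eta$, $Y_x=B$ and $P(Y{=}1\mid R)=q$. This proves the theorem directly.

*If $k=1$*, let the other key be $K$, put $T=K$, and let the message be $F$. Then (6) holds.

*If $k\ge2$*, we spread this message over $k$ colliders. The device is a private equality test in the sense of Feige, Kilian, and Naor (1994), chained by the randomization of Kilian (1988). Let the keys be $B,\pi_1,\dots,\pi_{k-1},K$, where the $\pi_i$ are independent uniform permutations of $\{0,1,2\}$, and put $T=K$. Set $m=1-B$ and $m'=2(1-K)$, so that $m=m'$ exactly when $F=1$. The messages are
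$$\pi_1(m),\quad \pi_2\pi_1^{-1},\ \dots,\ \pi_{k-1}\pi_{k-2}^{-1},\quad \pi_{k-1}(m').$$
The set $\mathbf Z$ holds these messages and nothing else. The $k-2$ middle messages are independent of $(\pi_1,B,K)$. Given them, the two outer messages are in bijection with $(\pi_1(m),\pi_1(m'))$. Given $(B,K)$, this pair is uniform on the equal pairs if $F=1$ and on the unequal pairs if $F=0$. Hence (6) holds. □

### Proof of Theorem 4 (Sharpness)

Let $\mathbf Z=\{Z_1,Z_2\}$ in the diagram
$$Y\leftarrow U\to Z_1\leftarrow W\to S,\qquad U\to Z_2\to S,\qquad Z_1\to X\to Z_2,\qquad X\to Y.$$
Conditions (i) and (iii) hold because $Z_1$ is the only neighbor of $X$ in $H$. Condition (ii) holds with $\mathbf Z_S=\{Z_2\}$.

Let $U\in\{0,1,2\}$ have $P(U{=}1)=f(\alpha,\beta)$ and $P(U{=}2)=\gamma$. Let $W$ be a bit with mean $(\beta+\eta\alpha)/(\beta+\alpha)$, and put $e=(\beta+\gamma)/(\beta+N\gamma)$. The other variables are bits:

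- $Z_1=1$ iff $U\ne2$ and $(U,W)\ne(1,1)$;
- $X=1$ surely if $Z_1=1$, and with probability $e$ otherwise;
- $Z_2=1$ iff $U=2$ or $X=0$;
- $S=1$ iff $W=1$ or $Z_2=1$;
- $Y=1$ iff $U=1$.

Take $x=1$ and $E=\{1\}$. Exactly three strata occur:

| $(z_1,z_2)$ | $P(\mathbf z)$ | $P(\mathbf z,R)$ | $\mu(\mathbf z)$ |
|---|---|---|---|
| $(0,0)$ | $\beta e$ | $\beta e$ | $1$ |
| $(1,0)$ | $\alpha$ | $\eta\alpha$ | $0$ |
| $(0,1)$ | $\gamma+\beta(1-e)=N\gamma e$ | $\gamma e$ | $0$ |

So the model has overlap $\eta$, with $p=f(\alpha,\beta)$ and $q=\beta e=g(\beta,\gamma)$. □

### Proof of Theorem 5

**Step 1: the walks.** Choose a failing condition. It provides a set $J$ and one or two walks in $H$.

- If (i) fails, put $J=\{X\}$. Take a walk from $X$ to $Y$ open given $\mathbf Z_J^+$, and call it *special*.
- If (ii) fails, put $J=\{S\}$. Take a walk from $Y$ to $S$ open given $\mathbf Z_J$.
- If (iii) fails, put $J=\{X,S\}$. Take a walk from $Y$ to $S$ open given $\mathbf Z_J\cup\{X\}$. If it visits $X$, replace it by its two parts up to the first visit and from the last visit. Otherwise keep it, and add a *special* walk from $X$ to $Y$ or $S$ that is open given $\mathbf Z_J^+$.

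In each case the walks, viewed as edges, form a tree on the *terminals* $J\cup\{Y\}$. A special walk is the only walk ending at $X$. Neither $X$ nor $S$ is interior to any walk, since both are childless in $H$. All nodes of the walks are ancestors of terminals in $H$. Hence non-colliders lie outside $\mathbf Z$, except possibly for descendants of $X$ on the special walk.

Suppose the special walk meets a proper descendant of $X$ in $G$, and let $D$ be the first one. The preceding edge points into $D$, by this choice and acyclicity. No descendant of $X$ lies in $\mathbf Z_J^+$, so none is a collider of this walk. The walk is therefore directed from $D$ to its end. Call this part the *tail*.

**Step 2: the shares.** Let $\Gamma=(\mathbb Z/2)^2$. Wire the walks with independent uniform keys in $\Gamma$, and let each message be the sum of its two keys. Copy each message along a directed path of $H$ to exactly one terminal. Write $C$ for the list of all messages.

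The *share* of a terminal is the sum of the messages sent to it and of the keys at the walk ends located there. A member of $\{X,S\}$ outside $J$ has share $0$. Every key is counted twice in total, so the shares satisfy
$$s_X+s_S+s_Y=0. \tag{7}$$
The keys of a walk are in bijection with its first key together with its messages. Given $C$, the first keys are thus independent and uniform, and both end keys of a walk equal its first key plus a function of $C$. Root the tree at $Y$. The map from the first keys to the shares of $J$ is then triangular with identity diagonal, so it is bijective. Consequently the shares of $J$ are independent, uniform and independent of $C$.

Put $X=s_X$ and $x=0$.

**Step 3: masking the tail.** The key $\kappa$ carried by the tail equals $s_X$ plus a function of $C$. A covariate on the tail could therefore reveal the treatment and destroy overlap. To prevent this, fix a directed path from $X$ to $D$ in $G$. Its first node after $X$ draws a variable $L$, which equals $X$ if $X\ne0$ and is uniform on $\Gamma$ if $X=0$. Copy $L$ along the path to $D$. From $D$ onward, let the tail carry the unordered set $\kappa+\{0,L\}$ in place of $\kappa$. If there is no tail, put $L=0$.

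Without intervention, $s_X\in\{0,L\}$, so $s_X+\{0,L\}=\{0,L\}$. The set carried by the tail is therefore a function of $(C,L)$, and so is all of $\mathbf Z$.

**Step 4: selection and outcome.** For $T\in\{S,Y\}$, let $\Lambda_T=s_T+\{0,L\}$ if the tail ends at $T$, and let $\Lambda_T=\{s_T\}$ otherwise. The node $T$ can compute $\Lambda_T$. Fix a nonzero $w\in\Gamma$. Let $S=1$ iff $w\notin\Lambda_S$. Let $Y$ record $\Lambda_Y$, and let $E$ be the event $\Lambda_Y=\{w\}$.

On $R$ we have $s_X=0$ and $s_S\ne w$, so $s_Y\ne w$ by (7). Hence $Y\notin E$ on $R$, and $q=0$.

The intervention $do(X{=}0)$ leaves all keys and messages unchanged. Under it, $s_Y$ is uniform, and $L$ is either $0$ or uniform and independent of $s_Y$. Hence $p\ge1/16$.

It remains to check overlap. If there is no tail, then $P(X{=}0\mid C)\ge1/4$. If there is a tail, then $P(X{=}0\mid C,L)$ equals $1$ when $L=0$, and otherwise equals
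$$\frac{1/16}{1/16+1/4}=\frac15 .$$
If $S\notin J$, then $S=1$ always. If $S\in J$, then $s_S$ is uniform and independent of $(C,L,X)$, so $P(S{=}1\mid C,L,X)\ge1/2$. Thus $P(R\mid C,L)\ge1/10$. Since $\mathbf Z$ is a function of $(C,L)$, the same bound holds given $\mathbf Z$. □

### Proof of Corollary 6 (Third Case)

The set $\mathbf Z_X^+$ is not a backdoor set, so (i) fails. Form the shares as in Steps 1 and 2 with $\Gamma=(\mathbb Z/2)^n$. No masking is needed, because no covariate descends from $X$. Then $s_X=s_Y$ is uniform and independent of $\mathbf Z$.

Choose $I\subseteq\Gamma$ of size $\lceil\eta2^n\rceil$. Let $X=x$ iff $s_X\in I$, let $Y\in E$ iff $s_Y\notin I$, and put $S=1$. This model has overlap $\eta$ and $q=0$, while $p\to1-\eta$ as $n\to\infty$. The matching upper bound was noted after (1). □

### Proof of Theorem 7

Define $V_{\mathbf x}$ by splitting all treatments. Say that a gate *passes* if its value in the split model is the prescribed one, namely $x_j$ for $X_j$ and $1$ for $S$. By induction along a topological order, $R$ is the event that all gates pass, and $Y=Y_{\mathbf x}$ on $R$. Also $\mathbf Z_{\mathbf x}=\mathbf Z$.

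If $(Y\perp\!\!\!\perp J_0\mid\mathbf Z)_H$, it follows that $q=p$. Otherwise an open walk in $H$ joins $Y$ to a gate, and we may start it at its last visit to $Y$. No gate is interior to it, since gates are childless in $H$. The wiring in Case 2 of Theorem 2 applies with the other gates held constant, and gives $\theta\ge N$.

**Case $J_\infty\ne\emptyset$.** Choose a spanning tree of links on $J_\infty\cup\{Y\}$, and an open walk for each link. As in Step 1 above, the non-colliders lie outside $\mathbf Z$. Form the shares as in Step 2 with $\Gamma=\mathbb Z/2$. The shares of $J_\infty$ are independent fair bits, independent of $\mathbf Z$, and their sum is $s_Y$. Let each gate of $J_\infty$ pass iff its share is $0$, and let the other gates always pass. Let $Y\in E$ iff $s_Y=1$. Then the overlap is $2^{-|J_\infty|}$, with $q=0$ and $p=1/2$.

**Case $J_\infty=\emptyset$.** Let $R_i$ be the event that all gates of $J_i$ pass, and put $\mathbf Z_i=\mathbf Z_{J_i}$. The events $R_i$ increase from $R_0=R$ to the sure event, and the sets $\mathbf Z_i$ decrease. By construction, $\mathbf Z_i$ separates $J_i\setminus J_{i+1}$ from $J_{i+1}\cup\{Y\}$ in $H$. Therefore
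$$P(Y_{\mathbf x}\in E\mid \mathbf z_i,R_i)=P(Y_{\mathbf x}\in E\mid\mathbf z_i,R_{i+1}), \tag{8}$$
which is a form of sequential ignorability (Robins 1986).

Consider events $C=R_j\cap A$, where $A$ has positive probability and is determined by $\mathbf Z$. Put
$$p_C=P(Y_{\mathbf x}\in E\mid C),\qquad q_C=\mathbb E[\mu(\mathbf Z)\mid C],\qquad o_C=P(R,Y\notin E\mid C).$$
Since $R\cap A\subseteq C\subseteq A$, overlap gives $o_C\le1-q_C\le No_C$. Define
$$u(q,o)=\frac{1-o-\eta q}{1-\eta},\qquad \Phi(q,o)=q^\eta\,u(q,o)^{1-\eta}.$$
The two inequalities just obtained say that $q_C\le u(q_C,o_C)\le1$. Hence
$$q_C\le\Phi(q_C,o_C)\le q_C^\eta .$$
Call $C$ *good* if $p_C\le\Phi(q_C,o_C)$. We establish three facts.

1. Each $R_0\cap\{\mathbf Z_0=\mathbf z_0\}$ is good, because there $p_C=q_C=1-o_C=u$.

2. Disjoint unions of good events with the same $j$ are good, because $\Phi$ is a weighted geometric mean of affine functions and hence concave.

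3. If $C'=R_i\cap\{\mathbf Z_i=\mathbf z_i\}$ is good, then so is $C=R_{i+1}\cap\{\mathbf Z_i=\mathbf z_i\}$.

To prove the third fact, write $p',q',o'$ for the values at $C'$, and put $\lambda=P(C'\mid C)$. Then $p_C=p'$ by (8), $o_C=\lambda o'$ and $q_C\ge\lambda q'$. If $q'=0$, then $p'=0$ and we are done. Otherwise follow $(tq',to')$ as $t$ decreases from $1$ to $\lambda$. Along this segment
$$\frac{d\log\Phi}{d\log t}=1-\frac1u ,$$
so $\Phi$ does not decrease as long as $u\le1$. If $u$ reaches $1$ on the segment, then at the first such $t$,
$$p'\le\Phi(tq',to')=tq'=1-Nto'\le1-No_C\le q_C\le\Phi(q_C,o_C).$$
If it does not, then $p'\le\Phi(\lambda q',o_C)\le\Phi(q_C,o_C)$. The last step holds because $\partial_q\log\Phi=\eta/q-\eta/u\ge0$ whenever $q\le1-o$. This proves the third fact.

Starting from the first fact and alternating the third and the second, we find that the sure event is good. Thus $p\le q^\eta$, and $\theta\le N$.

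**Sharpness.** For $1\le j\le n$, take the edges $Y\leftarrow U_j\to Z_j\leftarrow W_j\to X_j$, and add $Z_i\to X_j$ for $i<j$. Let $S=1$ be isolated. The recursion discards $X_n,X_{n-1},\dots$ in turn, so $J_\infty=\emptyset$.

Put $t=p^{1/n}$. Let $U_j$ and $W_j$ be independent bits with means $t$ and $\varphi(t)/t$. Put $Z_j=U_jW_j$ and $Y=\prod_jU_j$. Let $X_j=1$ iff $W_j=1$ or some earlier $Z_i$ is $0$. Take $\mathbf x=(1,\dots,1)$ and $E=\{1\}$.

In the all-ones stratum, $P(R\mid\mathbf z)=\mu=1$. In a stratum whose first zero is at $j$, the event $R$ is $\{W_j=1\}$. It has conditional probability $\eta$ and forces $U_j=0$, so $\mu=0$. Hence $q=\varphi(p^{1/n})^n$, which tends to $p^{1/\eta}$ as $n\to\infty$. □
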